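# The price of the last link: how far beyond rank one can an influencer maximize social power?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the rank $r$ of the weight matrix governs the cost of maximizing the social power of an external influencer, who may add $K$ links to a Friedkin–Johnsen network of $n$ agents. Wang, Xing, Yi, Cao and Johansson solved the problem in polynomial time for rank one. It is shown here to be NP-hard for rank two, even with symmetric positive weights and homogeneous stubbornness. If the data have a common denominator polynomial in $n$, the problem is solvable in time $n^{O(r^2)}$. The main result is that the quadratic exponent is necessary: under the Exponential Time Hypothesis (ETH), time $n^{\Omega(r^2)}$ is required for every sufficiently large fixed $r$, again for symmetric weights and homogeneous stubbornness. One spare link removes both obstructions. For arbitrary rational data of encoding length $L$, a set of at most $K+1$ links that is at least as good as the best $K$ links can be found in time $L^{O(r)}$. The underlying approximation scheme runs in time $(L/\epsilon)^{O(r)}$, and this exponent is optimal up to a constant factor under ETH.

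## 1 Introduction

An opinion leader can reach only a few members of a group directly, and relies on the group's own interactions to reach the rest. In the Friedkin–Johnsen (FJ) model [2], her success is measured by social power, the average weight of her initial opinion in the final opinions. Wang, Xing, Yi, Cao and Johansson [1] asked which $K$ agents a fully stubborn influencer should link to in order to maximize this quantity. They proved that the objective is monotone and submodular, so the greedy algorithm attains a fraction $1-1/e$ of the optimum [3]. They also gave an exact $O(n^3\log n)$ algorithm for weight matrices of rank one.

Rank one means that all agents distribute their attention in the same way. Low rank is the natural next case, and it includes populations made up of a few types of listeners. Related selection problems are NP-hard on general graphs [4,5], but those results do not say what happens when the rank is bounded.

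A second line of research concerns assortment optimization, where absorbing states of a Markov chain are selected to maximize revenue. There, rank one gives the multinomial logit model [6], a mixture of two logit models is NP-hard by reduction from Partition [7], and the general cardinality-constrained problem is APX-hard [8]. Approximation schemes for a constant number of mixture components, or for constant rank under further assumptions, guess a few linear statistics and then run a knapsack-type dynamic program [9,10]. These results concern different objectives. To our knowledge, none of them gives a lower bound with exponent quadratic in the rank, or reaches the exact optimum with a bounded number of extra selections.

In this paper, we determine how far the rank-one theorem of [1] extends. The contributions are as follows.

- The problem is NP-hard at rank two. This holds for symmetric positive weights and for any fixed rational homogeneous stubbornness and link weight in $(0,1)$ (Theorem 1).
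- Under ETH, and for all sufficiently large fixed $r$, the same symmetric homogeneous problem at rank $r$ requires time $n^{\Omega(r^2)}$, even if all weights are multiples of $n^{-4}$ (Theorem 2). A dynamic program matches this bound whenever the data have a polynomially bounded common denominator (Proposition 1).
- For all rational instances, including directed ones with heterogeneous stubbornness, there is an approximation scheme with running time $(L/\epsilon)^{O(r)}$ (Theorem 3). It needs no nonnegative factorization and no lower bound on the stubbornness. Under ETH its exponent is optimal up to a constant factor (Theorem 2).
- With $K+1$ links, the optimum for $K$ links can be matched or exceeded in time $L^{O(r)}$ (Corollary 1).

Section 2 formulates the problem. Section 3 treats the exact budget, and Section 4 treats approximation and the spare link. Section 5 gives examples. The longer proofs are in the Appendix.

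**Notation.** Bold lowercase letters denote column vectors, $\mathbf e_i$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or spectral norm. The inequality $\le$ is entrywise, while $\preceq$ is the semidefinite order. For $S\subseteq[n]=\{1,\dots,n\}$, $E_S$ is the diagonal indicator matrix of $S$, and $X_{SS}$ and $\mathbf x_S$ are the restrictions of $X$ and $\mathbf x$ to $S$. Constants in exponents such as $O(r)$ are absolute.

## 2 Preliminaries and problem formulation

### 2.1 FJ model

The agents $\mathcal V=[n]$ interact through a row-stochastic matrix $W$. Agent $i$ has stubbornness $\theta_i\in[0,1]$. With $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, the opinions follow
$$\mathbf y(t+1)=(I-\Theta)W\mathbf y(t)+\Theta\mathbf y(0).$$
Write $\boldsymbol\theta=\Theta\mathbf 1$, $\mathbf q=\mathbf 1-\boldsymbol\theta$ and $A=(I-\Theta)W$.

**Assumption 1.** The graph of $W$ is strongly connected, and $\Theta\ne0$.

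This assumption is in force throughout, and it makes $A$ Schur stable [1, Lemma 1]. The excluded case $\Theta=0$ is trivial, since every nonempty set of links then gives the influencer social power one.

### 2.2 Problem formulation

The influencer links to a set $S\subseteq\mathcal V$. Each agent in $S$ gives her weight $\omega\in(0,1)$ and scales its other weights by $1-\omega$. As in [1], put
$$H(S)=(I-\omega E_S)A,\qquad \mathbf p(S)=(I-H(S))^{-1}\omega E_S\mathbf q,\qquad f(S)=\mathbf 1^\top\mathbf p(S).$$
Her social power is $\mathrm{sp}_0(S)=(1+f(S))/(n+1)$.

**Problem.** Given rational $W,\Theta,\omega$ and an integer $1\le K\le n$, find a solution $S^*$ of
$$\text{Maximize }\ \mathrm{sp}_0(S)\quad\text{s.t.}\quad |S|\le K. \tag{1}$$

The length of the input in bits is denoted by $L$. Stubbornness is *homogeneous* if $\theta_i=\theta\in(0,1)$ for all $i$, and we then write $q=1-\theta$. In this case $f$ is strictly increasing [1, Proposition 1], so $|S^*|=K$.

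**Remark 1.** ETH states that 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$ for some $\delta>0$. We use the following standard consequence, obtained from the sparsification lemma [11] and the replacement of variables by cycles of implications [12]. There is $\gamma>0$ such that no $O(2^{\gamma N})$-time algorithm decides satisfiability of CNF formulas with $N$ clauses, at most three literals per clause, and at most three clauses per variable.

## 3 Results for the exact budget

We first describe a family of networks in which social power measures how well a set of vectors is balanced. Both lower bounds are built within this family.

### 3.1 Connection between social power and vector balancing

**Lemma 1.** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^k$ sum to zero, and let $\eta>0$ satisfy $\eta\max_i\|\mathbf v_i\|^2<1/n$. Then*
$$W_{ij}=\frac1n+\eta\,\mathbf v_i^\top\mathbf v_j \tag{2}$$
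*defines a symmetric stochastic matrix with positive entries and rank at most $k+1$. Let the stubbornness be homogeneous. For $S\subseteq\mathcal V$, put $d_i=1-\omega$ if $i\in S$ and $d_i=1$ otherwise, and define*
$$\mathbf s(S)=\sum_{i\in S}\mathbf v_i,\qquad \Gamma(S)=I-\eta q\sum_{i\in\mathcal V}d_i\mathbf v_i\mathbf v_i^\top,\qquad \Psi(S)=\mathbf s(S)^\top\Gamma(S)^{-1}\mathbf s(S).$$
*Then $0\prec\Gamma(S)\preceq I$, and*
$$f(S)=n-\frac{n^2\theta}{n\theta+q\omega|S|-q^2\omega^2\eta\,\Psi(S)}, \tag{3}$$
*where the denominator lies in $(0,n]$. Hence the solutions of (1) are exactly the $K$-element sets that minimize $\Psi$.*

The proof is given in Appendix A.

### 3.2 Rank two

**Theorem 1.** *Fix rational $\theta,\omega\in(0,1)$. Problem (1) is NP-hard for homogeneous stubbornness $\theta$, link weight $\omega$, and symmetric matrices $W$ with positive entries and rank at most two.*

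**Proof.** Given positive integers $c_1,\dots,c_{2K}$, it is NP-complete to decide whether some $K$ of them add up to half of the total [13, problem SP12]. Apply Lemma 1 with
$$n=2K,\quad k=1,\quad v_i=nc_i-\sum_jc_j,\quad \eta=\frac1{n(1+\max_iv_i^2)}.$$
We have $\Psi(S)\ge0$, with equality exactly when $\sum_{i\in S}v_i=0$. For $|S|=K$, this says that $S$ carries half of the total. Any solution of (1) therefore decides the instance. ∎

Thus, unless P = NP, the polynomial solvability in [1, Theorem 3] stops at rank one.

### 3.3 Rank $r$

Theorem 1 uses weights with exponentially large denominators. With small denominators, every fixed rank is tractable.

**Proposition 1.** *If $W$ has rank at most $r$, and $\omega$ and all entries of $W$ and $\Theta$ are integer multiples of $1/M$, then (1) can be solved in time $(nM)^{O(r^2)}$.*

The algorithm tabulates about $r^2$ sums over $S$. This may look wasteful, because each agent is described by only $O(r)$ numbers. The main result shows that the resulting exponent cannot be improved by more than a constant factor.

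**Theorem 2.** *Assume ETH. There are constants $c>0$ and $r_0$ such that the following holds for every fixed $r\ge r_0$ and all fixed rational $\theta,\omega\in(0,1)$. Consider the instances of (1) with homogeneous stubbornness $\theta$ and link weight $\omega$, in which $W$ is symmetric, has rank at most $r$, and has entries that are positive integer multiples of $n^{-4}$.*

1. *No algorithm solves all these instances in time $O(n^{cr^2})$.*
2. *No algorithm, given such an instance and $\epsilon\in(0,1)$, always finds a feasible $S$ with $\mathrm{sp}_0(S)\ge(1-\epsilon)\,\mathrm{sp}_0(S^*)$ in time $O((n/\epsilon)^{cr/10})$.*

Proposition 1 and Theorem 2 are proved in Appendix B.

**Remark 2.** The condition $\mathbf s(S)=\mathbf 0$ used in Theorem 1 provides fewer than $r$ equations. To obtain order $r^2$ equations, we store a formula in an off-diagonal block $Y$ of $\Gamma(S)$. The difficulty is that social power detects this block only through its product with a single vector $\mathbf h$. We arrange that $\mathbf h=(I-\eta qB)^{-1}\mathbf s_0$ for a *controllable* pair $(B,\mathbf s_0)$. The successive powers of $\eta$ in $\mathbf h$ then probe linearly independent directions, and $Y\mathbf h=\mathbf 0$ forces $Y=0$. In this way the network itself produces the long numbers that the weights are not allowed to contain.

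## 4 Results for one spare link

This section allows arbitrary rational $W$, $\Theta$ and $\omega$, with $W$ of rank at most $r$. The weights and the stubbornness may be exponentially small, so a small rounding error can have a large effect. We first isolate the agents responsible for this, and then round only the others.

### 4.1 Influence of added links

Define the nonnegative quantities
$$G^S=(I-H(S))^{-1},\qquad Q^S=\omega AG^S,\qquad \mathbf x^S=AG^S\boldsymbol\theta .$$
Each $Q^S$ has rank at most $r$. Since $(I-H(S))\mathbf 1=\boldsymbol\theta+\omega E_S\mathbf q$, we have $G^S\boldsymbol\theta=\mathbf 1-\mathbf p(S)$. In particular, $\mathbf x^S\le\mathbf 1$ and $\mathbf x^\emptyset=\mathbf q$.

**Lemma 2.** *Let $S\subseteq S'$ and $U=S'\setminus S$. Then $G^{S'}\le G^S$, $Q^{S'}\le Q^S$, and*
$$Q^S=Q^{S'}+Q^{S'}E_UQ^S=Q^{S'}+Q^SE_UQ^{S'}, \tag{4}$$
$$\mathbf x^S=\mathbf x^{S'}+Q^{S'}E_U\mathbf x^S=\mathbf x^{S'}+Q^SE_U\mathbf x^{S'}, \tag{5}$$
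$$f(S')-f(S)=\omega\mathbf 1^\top G^{S'}E_U\mathbf x^S. \tag{6}$$
*Moreover, $(I-Q^{S'}_{UU})^{-1}=I+Q^S_{UU}$, and*
$$Q^S_{ij}x^S_j\le(1+Q^S_{jj})\,x^S_i\qquad\text{for all } i\in\mathcal V,\ j\notin S. \tag{7}$$

The entry $Q^S_{jj}$ measures the feedback from agent $j$ to itself. The next lemma shows that at most $r$ links from any set suffice to bound the feedback at all its other members.

**Lemma 3.** *Every $S\subseteq\mathcal V$ has a subset $R$ with $|R|\le r$ such that $Q^R_{jj}\le1$ for all $j\in S\setminus R$.*

**Lemma 4.** *Let $1/\delta$ be a positive integer. In time $(L/\delta)^{O(r)}$ one can list nonnegative vectors such that, for every $S\subseteq\mathcal V$, some listed vector $\hat{\mathbf x}$ satisfies $\mathbf x^S\le\hat{\mathbf x}\le(1+\delta)\mathbf x^S$.*

The proofs of Lemmas 2–4 are given in Appendix C.

### 4.2 Algorithm design

The algorithm starts from a large set $S_0$ and decides which links to drop. It follows the guess-and-round pattern of [9,10], and uses the classical device of a submatrix of maximum volume [14].

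**Algorithm 1.**

*Input:* an instance of (1), and $\epsilon$ with $1/\epsilon$ a positive integer.

Set $\delta=\epsilon/(14n)$. For every $R\subseteq\mathcal V$ with $|R|\le r$, and every $\hat{\mathbf x}$ listed by Lemma 4, do the following.

1. Set $S_0=R\cup\{j\notin R:Q^R_{jj}\le1\}$, $Q=Q^{S_0}$ and $\mathbf c^\top=\omega\mathbf 1^\top G^{S_0}$.
2. Set $J=\{j\in S_0\setminus R: Q_{ij}\hat x_j\le2\hat x_i\text{ for all }i\}$. Form the matrix $\hat Q_{ij}=Q_{ij}\hat x_j/\hat x_i$, for $j\in J$ and those $i$ with $\hat x_i>0$.
3. Among the square submatrices of $\hat Q$ of order $\operatorname{rank}\hat Q$, choose one with the largest absolute determinant. Call the rows of $\hat Q$ that meet it *basic*. Round their entries down to multiples of $\delta/(rn)$.
4. The *signature* of $U\subseteq J$ consists of $|U|$ and the sums over $U$ of the rounded basic rows. For each attainable signature, find by dynamic programming a set $U$ that minimizes $\mathbf c^\top E_U\hat{\mathbf x}$, and record $S_0\setminus U$.

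*Output:* the best recorded set with at most $K$ elements.

**Theorem 3.** *If $W$ has rank at most $r$, Algorithm 1 runs in time $(L/\epsilon)^{O(r)}$ and returns a set $S$ with $|S|\le K$ and*
$$f(\mathcal V)-f(S)\le(1+\epsilon)\big(f(\mathcal V)-f(S^*)\big). \tag{8}$$

The proof is given in Appendix C. Since $1/(n+1)\le\mathrm{sp}_0\le1$, running the algorithm with $\epsilon/(n+1)$ yields $\mathrm{sp}_0(S)\ge(1-\epsilon)\,\mathrm{sp}_0(S^*)$. By Theorem 2, the exponent of this scheme is optimal up to a constant factor under ETH.

The error in (8) is proportional to the power that remains to be gained. This is what allows a single link to repair it.

**Corollary 1.** *If $W$ has rank at most $r$, a set $S'$ with $|S'|\le K+1$ and $\mathrm{sp}_0(S')\ge\mathrm{sp}_0(S^*)$ can be found in time $L^{O(r)}$.*

**Proof.** Run Algorithm 1 with $\epsilon=1/n$. If the output $S$ equals $\mathcal V$, return it. Otherwise, (6) and $G^{\mathcal V}\le G^{S\cup\{j\}}$ give
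$$f(\mathcal V)-f(S)\le\sum_{j\notin S}\big(f(S\cup\{j\})-f(S)\big).$$
Adding the best agent $j$ therefore produces a set $S'$ with
$$f(\mathcal V)-f(S')\le\Big(1-\frac1n\Big)\Big(1+\frac1n\Big)\big(f(\mathcal V)-f(S^*)\big)\le f(\mathcal V)-f(S^*).\qquad∎$$

**Remark 3.** For the instances of Theorem 2 we have $L=O(n^2\log n)$. Under ETH, reaching the value $\mathrm{sp}_0(S^*)$ on these instances thus takes time $n^{\Theta(r^2)}$ with $K$ links, but only $n^{O(r)}$ with $K+1$ links. The hard instances turn on very small differences in social power. Theorem 3 shows that this is unavoidable at fixed rank.

## 5 Numerical Examples

Both examples use homogeneous stubbornness and hold for all $\theta,\omega\in(0,1)$.

**Example 1.** In (2), take $n=6$, $\eta=10^{-3}$ and $(v_1,\dots,v_6)=(1,4,-5,6,-3,-3)$. Let $K=3$. Here $0.904\le\Gamma(S)\le1$, so $s(S)^2\le\Psi(S)\le1.11\,s(S)^2$. The greedy algorithm selects agents with values $1,-3,4$, in this order, and ends with $s(S)=2$. The optimal sets are $\{1,2,3\}$ and $\{4,5,6\}$, for which $s(S)=0$.

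**Example 2.** Label twelve agents $0,\dots,11$, and take $\mathbf v_j=(\cos\frac{\pi j}6,\sin\frac{\pi j}6)^\top$ and $0<\eta<1/12$. Then $W$ is a symmetric circulant matrix of rank three whose weights decrease with distance, as in [1, Theorem 4]. The circular variance used in [1, Example 3] equals $1-\|\mathbf s(S)\|/|S|$.

For $K=5$, Lemma 1 shows that the optimal sets are exactly those of circular variance one. One of them is $\{0,4,8\}\cup\{1,7\}$, which contains two pairs of neighbors. The most evenly spaced set $\{0,2,4,7,9\}$ has $\|\mathbf s(S)\|=2-\sqrt3$ and is not optimal. On this ring, the dispersion that matters is vector balance.

## 6 Conclusion

This paper determined how the cost of maximizing social power grows with the rank of the weight matrix. Exact optimization is NP-hard from rank two onward. For data with a polynomially bounded common denominator it takes time $n^{O(r^2)}$, and the exponent is optimal up to a constant factor under ETH. An approximation, or one spare link, reduces the exponent to $O(r)$. The linear exponent was shown to be necessary for approximation under ETH. Whether it is also necessary for the problem with one spare link remains open.

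## Appendix A. Proof for Subsection 3.1

**Proof of Lemma 1.** The properties of $W$ follow from $\sum_i\mathbf v_i=\mathbf 0$ and the Cauchy–Schwarz inequality. Let $V$ have rows $\mathbf v_i^\top$, and put $Z=[\mathbf 1/\sqrt n,\ \sqrt\eta\,V]$ and $D=I-\omega E_S$. Then $W=ZZ^\top$ and $\|Z^\top Z\|=\|W\|=1$. Hence $\Phi=I-qZ^\top DZ$ satisfies $\theta I\preceq\Phi\preceq I$. Since $V^\top D\mathbf 1=-\omega\mathbf s(S)$,
$$\Phi=\begin{pmatrix}\theta+q\omega|S|/n& q\omega\sqrt{\eta/n}\;\mathbf s(S)^\top\\ q\omega\sqrt{\eta/n}\;\mathbf s(S)&\Gamma(S)\end{pmatrix}.$$
In particular, $0\prec\Gamma(S)\preceq I$.

Multiplying $\mathbf p=q\omega E_S\mathbf 1+qDZZ^\top\mathbf p$ by $Z^\top$ gives
$$\Phi Z^\top\mathbf p=q\omega Z^\top E_S\mathbf 1=\sqrt n\,(\Phi-\theta I)\mathbf e_1 .$$
Therefore
$$f(S)=\sqrt n\,\mathbf e_1^\top Z^\top\mathbf p=n\big(1-\theta[\Phi^{-1}]_{11}\big).$$
By the Schur complement formula, the denominator in (3) is $n/[\Phi^{-1}]_{11}$. This proves (3) and shows that the denominator lies in $[n\theta,n]$. ∎

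## Appendix B. Proofs for Subsection 3.3

**Proof of Proposition 1.** Choose an invertible submatrix $W_{IJ}$ of order $\operatorname{rank}W$. Then $W=XY$, where $X=W_{\mathcal VJ}$ and $Y=W_{IJ}^{-1}W_{I\mathcal V}$. Associate with $S$ its size and the matrix
$$\sum_{i\in S}q_i\begin{pmatrix}1\\ W_{Ii}\end{pmatrix}\begin{pmatrix}1& W_{iJ}\end{pmatrix}.$$
Its entries are multiples of $M^{-3}$ in $[0,n]$. It determines $\mathbf 1^\top E_S\mathbf q$, $YE_S\mathbf q$, $\mathbf 1^\top E_S(I-\Theta)X$ and $YE_S(I-\Theta)X$.

These quantities determine $f(S)$. Indeed, with $D=I-\omega E_S$ and $\boldsymbol\xi=Y\mathbf p(S)$,
$$\big(I-YD(I-\Theta)X\big)\boldsymbol\xi=\omega YE_S\mathbf q,\qquad f(S)=\omega\mathbf 1^\top E_S\mathbf q+\mathbf 1^\top D(I-\Theta)X\boldsymbol\xi,$$
and the matrix on the left has determinant $\det(I-H(S))\ne0$.

There are at most $(n+1)(nM^3+1)^{(r+1)^2}$ possible pairs of size and matrix. Process the agents one at a time, keeping one set for each attainable pair. Finally, return the best stored set of size at most $K$. ∎

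For Theorem 2, fix an integer $m\ge2$ and a formula as in Remark 1 with $N\ge m$ nonempty clauses. A quantity is called *small* if it is bounded by a power of $N$ whose exponent depends only on $m,\theta,\omega$.

The first lemma packs the formula into an $m\times m$ matrix. Packing constraints into digits, and separating them by a coloring, are established techniques in ETH reductions; see [15,16].

**Lemma 5.** *In polynomial time one can construct $n_0=O(N)$ items $(\mathbf a_i,\mathbf b_i)\in\mathbb Z^m\times\mathbb Q^m$, divided into groups with integer quotas, with the following properties.*

- *(a) The number of groups is bounded in terms of $m$, and $\mathbf b_i$ is constant on each group. Each $\mathbf b_i$ is a probability vector with entries in $\frac16\mathbb Z$, and $\mathbf e_1,\dots,\mathbf e_m$ all occur.*
- *(b) The entries of each $\mathbf a_i$ are at most $16^\ell$ in absolute value, for an integer $\ell\le12N/m^2+13$.*
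- *(c) The sum of $\mathbf a_i\mathbf b_i^\top$ over all items is zero, and the quotas add up to less than $n_0/2$.*
- *(d) The formula is satisfiable if and only if some set $S$ of items meets every quota exactly and has $\sum_{i\in S}\mathbf a_i\mathbf b_i^\top=0$.*

**Proof.** Divide the clauses into $m$ nonempty blocks of size at most $\lceil N/m\rceil$. For a variable $x$, let $\mathbf n_x\in\mathbb Z^m$ count the clauses containing $x$ in each block, and let $\deg x=\mathbf 1^\top\mathbf n_x\in\{1,2,3\}$.

Call clauses and variables *objects*. An object *meets* a block if it is a clause of the block or a variable of such a clause. Each block is met by at most $4\lceil N/m\rceil$ objects, and each object meets at most three blocks. Greedy coloring with $12\lceil N/m\rceil$ colors therefore gives distinct colors to objects that meet a common block.

Put $\ell=\lceil 12\lceil N/m\rceil/m\rceil$, and identify the colors with distinct pairs $(\alpha,k)\in[m]\times\{0,\dots,\ell-1\}$. For an object $o$ of color $(\alpha,k)$, define $\mathbf u(o)=16^k\mathbf e_\alpha$. There are four kinds of items.

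1. For each clause $C$ in block $\beta$, and each assignment $\sigma$ of its variables that satisfies it, take
$$\mathbf a=\mathbf u(C)+\sum_{x\in C}\sigma(x)\mathbf u(x),\qquad \mathbf b=\mathbf e_\beta.$$
The items of block $\beta$ form one group, whose quota is the number of clauses in the block.
2. For each clause $C$ in block $\beta$, take $\mathbf a=-\mathbf u(C)$ and $\mathbf b=\mathbf e_\beta$. The items of block $\beta$ form one group, whose quota is its size.
3. For each variable $x$ and each $t\in\{0,1\}$, take $\mathbf a=-t(\deg x)\,\mathbf u(x)$ and $\mathbf b=\mathbf n_x/\deg x$. Items with the same $\mathbf n_x$ form one group, whose quota is half its size.
4. For each group above, add a copy in which every $\mathbf a$ is negated, with quota zero.

Properties (a)–(c) follow directly.

For (d), let $S$ meet the quotas. Put $t_x=1$ if $S$ contains the item $(x,1)$ of the third kind, and $t_x=0$ otherwise. Column $\beta$ of $\sum_{i\in S}\mathbf a_i\mathbf b_i^\top$ equals $\sum_o\lambda_o\mathbf u(o)$, summed over the objects that meet block $\beta$, where
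$$\lambda_C=\#\{\sigma:(C,\sigma)\in S\}-1,$$
$$\lambda_x=\#\{(C,\sigma)\in S: C\text{ in block }\beta,\ x\in C,\ \sigma(x)=1\}-[\mathbf n_x]_\beta\,t_x .$$
These coefficients are integers of absolute value at most $12$, and the objects have distinct colors. So the column vanishes only if every coefficient does: otherwise the lowest nonzero coefficient in some coordinate would be divisible by $16$.

Vanishing of all coefficients means that exactly one satisfying assignment is selected for each clause, and that it agrees with $(t_x)$. The formula is then satisfiable. Conversely, a satisfying assignment selects one item of the first kind per clause and one of the third kind per variable. Together with all items of the second kind, these meet the quotas and make all coefficients zero. ∎

The second lemma enforces the quotas by one coordinate and creates the controllable pair of Remark 2. Add two items $\oplus$ and $\ominus$, both with $\mathbf a=\mathbf 0$, and call the resulting $n_1=n_0+2$ items the *core*. A set is *admissible* if it consists of $\oplus$ and a set of original items meeting the quotas exactly. All admissible sets have the same size $K$, and $K<n_1/2$ by Lemma 5(c). The numbers $d_i$ are as in Lemma 1.

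**Lemma 6.** *For fixed $m$, one can compute in polynomial time small $\tau_i\in\mathbb Z$ and $\mathbf w_i\in\mathbb Z^m$, for $i$ in the core, with the following properties.*

- *(a) Over the core, $\sum_i\tau_i=0$ and $\sum_i\mathbf w_i=\mathbf 0$. For the original items, $\mathbf w_i=T(\mathbf b_i-\bar{\mathbf b})$ with a fixed invertible matrix $T$ and a fixed vector $\bar{\mathbf b}$.*
- *(b) A $K$-element subset $S$ of the core is admissible if and only if $\sum_{i\in S}\tau_i=0$.*
- *(c) For admissible $S$, we have $\sum_id_i\tau_i\mathbf w_i=\mathbf 0$. The quantities $\mathbf s_0=\sum_{i\in S}\mathbf w_i$ and $B=\sum_id_i\mathbf w_i\mathbf w_i^\top$ are the same for all admissible $S$, and*
$$\det[\mathbf s_0,B\mathbf s_0,\dots,B^{m-1}\mathbf s_0]\ne0. \tag{9}$$

**Proof.** *Step 1.* Number the groups $g=1,2,\dots$. Let group $g$ have size $\nu_g$, quota $\kappa_g$ and common vector $\mathbf b_{(g)}$. Give each of its items $\tau_i=\tau_{(g)}:=(n_0+1)^g$, and set
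$$\tau_\oplus=-\sum_g\kappa_g\tau_{(g)},\qquad \tau_\ominus=-\sum_g(\nu_g-\kappa_g)\tau_{(g)}.$$
These numbers are small and sum to zero over the core. By uniqueness of expansions in base $n_0+1$, the subsets with zero $\tau$-sum are the empty set, the core, the admissible sets, and their complements. Since $0<K<n_1/2$, (b) follows.

*Step 2.* Define
$$\mathbf b_\oplus=\mathbf 0,\qquad \mathbf b_\ominus=-\frac1{\tau_\ominus}\sum_g(\nu_g-\omega\kappa_g)\tau_{(g)}\mathbf b_{(g)} .$$
For admissible $S$, this gives $\sum_id_i\tau_i\mathbf b_i=\mathbf 0$. We also have $\sum_id_i\tau_i=0$ and $\mathbf 1^\top\mathbf b_\ominus\ge1$.

Let $\bar{\mathbf b}$ be the mean of the $\mathbf b_i$ over the core, and put
$$\mathbf s'=\sum_{i\in S}(\mathbf b_i-\bar{\mathbf b}),\qquad B'=\sum_id_i(\mathbf b_i-\bar{\mathbf b})(\mathbf b_i-\bar{\mathbf b})^\top.$$
Neither depends on the admissible set $S$, because $\mathbf b_i$ is constant on groups. The $\mathbf b_i$ include $\mathbf 0,\mathbf e_1,\dots,\mathbf e_m$, so $B'\succ0$. The mean of $\mathbf 1^\top\mathbf b_i$ is less than one on $S$ and at least one on the rest of the core, so $\mathbf s'\ne\mathbf 0$.

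*Step 3.* Put $\mathbf w_i=T(\mathbf b_i-\bar{\mathbf b})$ for all core items, so that $\mathbf s_0=T\mathbf s'$ and $B=TB'T^\top$. The determinant in (9) is a homogeneous polynomial of degree $m^2$ in the entries of $T$.

This polynomial is not identically zero. To see this, choose an orthogonal matrix $O$ that sends $B'^{-1/2}\mathbf s'$ to a positive multiple of $\mathbf 1$, and take $T=\Delta OB'^{-1/2}$ with $\Delta=\operatorname{diag}(1,\dots,m)$. Then $B=\Delta^2$, and $\mathbf s_0$ has no zero entry. So (9) holds by the Vandermonde formula.

Consequently the polynomial is nonzero at some $T$ with entries in $\{0,\dots,m^2\}$, which can be found by a number of trials depending only on $m$. This $T$ is invertible, because its range contains all the columns in (9). Finally, multiply $T$ by a common denominator of the vectors $\mathbf b_i-\bar{\mathbf b}$. Such a denominator can be taken small, so the $\mathbf w_i$ become small integer vectors. Properties (a) and (c) follow. ∎

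**Proof of Theorem 2.** Let $r\ge8$ and $m=\lfloor(r-3)/2\rfloor$, so that $m\ge r/4$. Apply Lemmas 5 and 6. Let $\mu$ be the product of the denominators of $\theta$ and $\omega$, and let $\Lambda$ be twice the sum of the absolute entries of $\mathbf s_0$. Then $\Lambda$ is a small positive integer.

*Step 1: the network.* Put $n=16^\ell N^{C_0}$, where $C_0$ is a sufficiently large integer depending only on $m,\theta,\omega$. Each core item becomes an agent with
$$\mathbf v_i=(\mathbf w_i,\ \Lambda\mathbf a_i,\ \Lambda\tau_i,\ 0)\in\mathbb Z^{2m+2}.$$
Add $n-n_1$ padding agents, whose vectors vanish outside the last coordinate. That coordinate is $\Lambda$ for all but one of them, and $-(n-n_1-1)\Lambda$ for the remaining one.

Since $\mathbf b_i^\top\mathbf 1=1$ for the original items, Lemma 5(c) gives $\sum_i\mathbf a_i=\mathbf 0$. Thus $\sum_i\mathbf v_i=\mathbf 0$.

Take $\eta=n^{-4}$. For large $C_0$ we have
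$$n-n_1>K,\qquad \Lambda^2<n,\qquad \max_i\|\mathbf v_i\|\le n\Lambda,\qquad \eta\|B\|\le\tfrac12.$$
So Lemma 1 applies. The matrix (2) has rank at most $2m+3\le r$, and its entries are positive multiples of $n^{-4}$. Define
$$\mathbf h=(I-\eta qB)^{-1}\mathbf s_0,\qquad \Psi_0=\mathbf s_0^\top\mathbf h .$$
Then $\|\mathbf h\|\le2\|\mathbf s_0\|$ and $\Psi_0\le2\|\mathbf s_0\|^2<\Lambda^2$.

We claim that every $K$-element set $S$ has $\Psi(S)\ge\Psi_0$, with equality if and only if $S$ is admissible and $\sum_{i\in S}\mathbf a_i\mathbf b_i^\top=0$. Steps 2 and 3 prove this.

*Step 2: reduction to $Y\mathbf h=\mathbf 0$.* The last $m+2$ coordinates of $\mathbf s(S)$ are multiples of $\Lambda$. If one of them is nonzero, then
$$\Psi(S)\ge\|\mathbf s(S)\|^2\ge\Lambda^2>\Psi_0.$$
This does not happen for an admissible set with $\sum_{i\in S}\mathbf a_i\mathbf b_i^\top=0$, since such a set has $\sum_{i\in S}\mathbf a_i=\mathbf 0$.

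Suppose now that these coordinates all vanish. A nonempty set of padding agents has zero sum only if it contains all of them, so $S$ lies in the core. By Lemma 6(b), $S$ is admissible. Moreover, $\sum_{i\in S}\mathbf a_i=\mathbf 0$ and $\mathbf s(S)=(\mathbf s_0,\mathbf 0)$. The upper left $m\times m$ block of $\Gamma(S)$ is $I-\eta qB$.

Since $\Gamma(S)\succ0$,
$$\Psi(S)=\max_{\mathbf y}\big\{2\mathbf s(S)^\top\mathbf y-\mathbf y^\top\Gamma(S)\mathbf y\big\}.$$
The choice $\mathbf y=(\mathbf h,\mathbf 0)$ gives $\Psi(S)\ge\Psi_0$. Equality holds exactly when $\Gamma(S)(\mathbf h,\mathbf 0)=(\mathbf s_0,\mathbf 0)$, that is, when the lower left block of $\Gamma(S)$ annihilates $\mathbf h$.

In that block, the padding row is zero, and the $\tau$-row is zero by Lemma 6(c). By Lemmas 5(c) and 6(a), $\sum_i\mathbf a_i\mathbf w_i^\top=0$ over the core. So the remaining rows form the matrix $\eta q\omega\Lambda Y$, where
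$$Y=\sum_{i\in S}\mathbf a_i\mathbf w_i^\top=\Big(\sum_{i\in S}\mathbf a_i\mathbf b_i^\top\Big)T^\top .$$
Hence $\Psi(S)=\Psi_0$ if and only if $Y\mathbf h=\mathbf 0$.

*Step 3: $Y\mathbf h=\mathbf 0$ forces $Y=0$.* Let $\mathbf g^\top$ be a nonzero row of $Y$. It is an integer vector, and $\|\mathbf g\|$ is at most $16^\ell$ times a small number. By (9), there is a least $k\in\{0,\dots,m-1\}$ with $\mathbf g^\top B^k\mathbf s_0\ne0$. Since $\mu B$ is an integer matrix, $|\mathbf g^\top B^k\mathbf s_0|\ge\mu^{-m}$.

Iterating $\mathbf h=\mathbf s_0+\eta qB\mathbf h$ gives
$$\mathbf g^\top\mathbf h=(\eta q)^k\big(\mathbf g^\top B^k\mathbf s_0+\eta q\,\mathbf g^\top B^{k+1}\mathbf h\big).$$
The second term in parentheses has absolute value at most $n^{-4}16^\ell$ times a small number that does not depend on $C_0$. For large $C_0$ this is less than $\mu^{-m}$. So $\mathbf g^\top\mathbf h\ne0$. As $T$ is invertible, the claim follows.

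*Step 4: running time.* By the claim and Lemmas 1 and 5(d), the formula is satisfiable if and only if a solution $S^*$ of (1) has $\Psi(S^*)=\Psi_0$. By Lemma 5(b),
$$n\le2^{48N/m^2}N^{O(1)},$$
where the last exponent depends on $m,\theta,\omega$. Building the network and testing the equality take time $O(n^3)$.

Since $r^2\le16m^2$, an $O(n^{cr^2})$ algorithm would decide the formula in time
$$2^{(768c+144/m^2)N}N^{O(1)}.$$
Take $c=\gamma/2000$, and take $r_0\ge8$ so large that $144/m^2\le\gamma/2$ for all $r\ge r_0$. This time is then $O(2^{\gamma N})$, contradicting Remark 1. Statement 1 is proved.

*Step 5: approximation.* In the network above, $\mu n^4\Gamma(S)$ is an integer matrix with determinant in $(0,(\mu n^4)^r]$. Distinct values of $\Psi$ therefore differ by at least $(\mu n^4)^{-2r}$. By (3), distinct values of $\mathrm{sp}_0$ on $K$-element sets differ by at least
$$\frac{\theta q^2\omega^2}{(n+1)\,n^4}\,(\mu n^4)^{-2r},$$
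which exceeds $n^{-9r}$ for large $n$.

With $\epsilon=n^{-9r}$, a $(1-\epsilon)$-optimal set, enlarged to size $K$ if necessary, is thus optimal. An algorithm as in statement 2 would find it in time $O(n^{(9r+1)cr/10})=O(n^{cr^2})$, which Step 4 excludes. ∎

## Appendix C. Proofs for Section 4

**Proof of Lemma 2.** Since $H(S)-H(S')=\omega E_UA$, the resolvent identity gives
$$G^S-G^{S'}=\omega G^{S'}E_UAG^S=\omega G^SE_UAG^{S'}\ge0 .$$
Multiplying by $\omega A$ on the left gives (4). Multiplying (4) by $\boldsymbol\theta/\omega$ on the right gives (5). Equation (6) follows from $f(S)=n-\mathbf 1^\top G^S\boldsymbol\theta$. Restricting (4) to $U$ gives $(I+Q^S_{UU})(I-Q^{S'}_{UU})=I$.

For (7), take $S'=S\cup\{j\}$ in the second form of (5). It yields $x^S_j=(1+Q^S_{jj})x_j^{S'}$ and $x_i^S\ge Q^S_{ij}x_j^{S'}$. ∎

**Proof of Lemma 3.** Let $F(R)=\det(I-H(R))$, which is positive by Schur stability. The matrix determinant lemma gives
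$$F(R\cup\{j\})=(1+Q^R_{jj})F(R)\qquad\text{for }j\notin R.$$
Among the subsets of $S$ that maximize $2^{-|R|}F(R)$, choose $R$ of least size. Then $Q^R_{jj}\le1$ for $j\in S\setminus R$, while $t_j:=Q^{R\setminus\{j\}}_{jj}>1$ for $j\in R$.

For $j\in R$, equation (4) gives $Q^R_{jj}=t_j/(1+t_j)>1/2$. In particular, row $j$ of $A$ is nonzero, so $q_j>0$. Equation (5), applied to $\emptyset\subseteq R$, gives $Q^R_{RR}\mathbf q_R\le\mathbf q_R$.

The nonnegative matrix $Q^R_{RR}\operatorname{diag}(\mathbf q_R)$ is therefore strictly diagonally dominant, and hence invertible. It follows that $|R|\le\operatorname{rank}Q^R\le r$. ∎

**Proof of Lemma 4.** Let $\mathcal X$ be the column space of $A$, of dimension $\rho\le r$, and let $\lambda=1+\delta/3$. Every $\mathbf x^S$ lies in $\mathcal X$. By Cramer's rule, its nonzero entries lie in $[2^{-L^{O(1)}},1]$. Each of them therefore belongs to an interval $[\lambda^{-k-1},\lambda^{-k}]$ with $0\le k\le L^{O(1)}/\delta$.

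Consider the vectors in $\mathcal X$ whose entries lie in these same intervals, and which vanish where $\mathbf x^S$ does. They form a nonempty polytope. Any vertex $\tilde{\mathbf x}$ of it satisfies
$$\mathbf x^S\le\lambda\tilde{\mathbf x}\le\lambda^2\mathbf x^S\le(1+\delta)\mathbf x^S.$$
A vertex is determined within $\mathcal X$ by $\rho$ of its coordinates, each equal to zero or to an interval endpoint. Enumerate all choices of $\rho$ coordinates and such values. Whenever they determine a unique nonnegative $\tilde{\mathbf x}\in\mathcal X$, list $\lambda\tilde{\mathbf x}$. There are $(L/\delta)^{O(r)}$ choices, and all numbers involved have $(L/\delta)^{O(1)}$ bits. ∎

**Proof of Theorem 3.** The entries of $\hat Q$ lie in $[0,2]$, and its rank is at most $r$. Step 3 of the algorithm examines at most $n^{2r}$ submatrices, and there are at most $(n+1)(2rn^2/\delta+1)^r$ signatures. Signatures and costs are additive over $U$. The dynamic program can thus process $J$ one element at a time, keeping the cheapest set for each signature. Together with Lemma 4, this gives the running time.

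Write $\mathbf x^*=\mathbf x^{S^*}$. Consider the iteration in which $R\subseteq S^*$ is the set from Lemma 3 and $\mathbf x^*\le\hat{\mathbf x}\le(1+\delta)\mathbf x^*$. Then $R\subseteq S^*\subseteq S_0$. Put $U^*=S_0\setminus S^*$ and $\mathbf x^0=\mathbf x^{S_0}$. By (5),
$$\mathbf x^*=\mathbf x^0+QE_{U^*}\mathbf x^*. \tag{10}$$
For $j\in U^*$, this gives $Q_{ij}\hat x_j\le(1+\delta)x_i^*\le2\hat x_i$. So $U^*\subseteq J$.

Let $U$ be the set found for the signature of $U^*$, and let $S=S_0\setminus U$. Then $|S|=|S^*|\le K$ and $\mathbf c^\top E_U\hat{\mathbf x}\le\mathbf c^\top E_{U^*}\hat{\mathbf x}$.

*Step 1: the residual is small.* The sums of a basic row of $\hat Q$ over $U$ and over $U^*$ differ by at most $\delta/r$. By Cramer's rule and the maximality of the determinant, every row of $\hat Q$ is a combination of the basic rows with coefficients in $[-1,1]$. For every row, the two sums therefore differ by at most $\delta$. Hence
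$$QE_U\hat{\mathbf x}\le QE_{U^*}\hat{\mathbf x}+\delta\hat{\mathbf x}.$$
This also holds in coordinates with $\hat x_i=0$, where both sides vanish by the definition of $J$. Using (10), we obtain
$$\mathbf x^0+QE_U\hat{\mathbf x}\le\mathbf x^0+(1+\delta)(\mathbf x^*-\mathbf x^0)+\delta\hat{\mathbf x}\le(1+2\delta)\hat{\mathbf x}. \tag{11}$$

*Step 2: the residual is not amplified.* By (5), $\mathbf x^S=\mathbf x^0+QE_U\mathbf x^S$. Subtracting (11) gives
$$\mathbf x^S-\hat{\mathbf x}\le QE_U(\mathbf x^S-\hat{\mathbf x})+2\delta\hat{\mathbf x}.$$
Let $\mathbf z$ be the entrywise positive part of $\mathbf x^S-\hat{\mathbf x}$. Wherever $z_i>0$ we have $\hat x_i\le x_i^S$. Therefore $\mathbf z\le QE_U\mathbf z+2\delta\mathbf x^S$ in every coordinate.

Restrict this inequality to $U$, and use $(I-Q_{UU})^{-1}=I+Q^S_{UU}\ge0$ from Lemma 2. Since $R\subseteq S$, we have $Q^S_{jj}\le Q^R_{jj}\le1$ for $j\in U$. So (7) yields
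$$\mathbf z_U\le2\delta(I+Q^S_{UU})\mathbf x^S_U\le2\delta(1+2n)\mathbf x_U^S\le6n\delta\,\mathbf x^S_U .$$
Thus $\mathbf x^S_U\le\hat{\mathbf x}_U/(1-6n\delta)$.

*Step 3: the objective.* By (6),
$$f(S_0)-f(S)=\mathbf c^\top E_U\mathbf x^S\le\frac{\mathbf c^\top E_{U^*}\hat{\mathbf x}}{1-6n\delta}\le\frac{1+\delta}{1-6n\delta}\big(f(S_0)-f(S^*)\big).$$
For $\delta=\epsilon/(14n)$ and $\epsilon\le1$, the last factor is at most $1+\epsilon$. Adding $f(\mathcal V)-f(S_0)\ge0$ gives (8) for $S$. The output of the algorithm is at least as good as $S$. ∎
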